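\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\spn}{\operatorname{span}}

\title{Greedy Convex Optimization with Frozen Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Orthogonal Matching Pursuit for a convex function $E$ on a Hilbert space
re-optimizes all $k$ coefficients at Step $k$. We determine how many of the
oldest ones can be left out. The dictionary is an orthonormal basis, $E$ is
smooth of power type $q\in(1,2]$ and uniformly convex of power type $p\ge2$, and
its minimizer is sparse. At Step $k$ the first $f_k$ selections are frozen,
although they may be selected again; $f_k$ grows by $0$ or $1$ per step. We prove
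that the algorithm converges for all such $E$ if and only if
$\sum_k(1+f_k)^{-q/(2q-2)}=\infty$. Thus, for $q<2$, freezing a vanishing
fraction of the coefficients can destroy convergence, even for a strongly convex
function whose minimizer has one nonzero coefficient. When $p>q$ and the ratio of
the smoothness and convexity constants exceeds a threshold depending on $p$ and
$q$, we find the order of the worst case error for every such sequence $(f_k)$,
every sparsity and every number of steps.

\noindent{\bf Key Words:} Orthogonal Matching Pursuit, Partial Correction, Lower
Bounds, Divergence.
\end{abstract}

\maketitle

\section{Introduction}

Many problems in statistics, signal processing and scientific computing ask for
the minimum of a convex function $E$ of a very large, or infinite, number of
variables. Greedy algorithms attack such problems by bringing in one element of a
dictionary at a time, and their error bounds need not involve the dimension.
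Orthogonal Matching Pursuit, OMP(co), follows each selection by a {\it Chebyshev
step}, which minimizes $E$ over the span of everything selected so far. This step
becomes more expensive as the algorithm proceeds. An obvious economy is to stop
updating the oldest coefficients, and to rely on the greedy rule to pick one of
them again if it needs correction. We determine what this economy costs.

We work in the setting of Nguyen and Petrova \cite{NP}. The dictionary is an
orthonormal basis $\{\varphi_j\}_{j=1}^\infty$ of a real Hilbert space $H$. The
function $E$ is convex and Fr\'echet differentiable on $H$, and has a minimizer
$\bar x$ with at most $s$ nonzero coefficients. Let
$$
\Omega:=\{x:\ E(x)\le E(0)\},\qquad D_E(x,x'):=E(x')-E(x)-\lan E'(x),x'-x\ran .
$$
The assumptions involve exponents $1<q\le2\le p<\infty$ and constants
$\alpha,\beta>0$.

\medskip
\noindent{\bf Condition 1:} $D_E(x,x')\le\alpha\|x'-x\|^q$ whenever $x\in\Omega$
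and $\|x'-x\|\le1$.

\medskip
\noindent{\bf Condition 2:} $D_E(x,x')\ge\beta\|x'-x\|^p$ whenever $x\in\Omega$
and $\|x'-x\|\le1$.

\medskip
\noindent
In \cite{NP} the radius $1$ is a parameter $M$, which a dilation removes. We call
a function with all these properties {\it admissible}. We write
$\kappa:=\alpha/\beta$, and denote by $\cE_s=\cE_s(p,q,\alpha,\beta)$ the class
of admissible functions with $E(0)-E(\bar x)\le\beta$. Nguyen and Petrova proved
that the error $e_k:=E(x_k)-E(\bar x)$ of the OMP(co) is
$O(k^{-p(q-1)/(p-q)})$ if $p>q$, and decays exponentially if $p=q=2$.

A {\it schedule} is a sequence $f=(f_k)_{k\ge1}$ with $f_1=0$ and
$f_{k+1}-f_k\in\{0,1\}$. The algorithm OMP$_f$(co), defined in \S\ref{alg},
selects as the OMP(co) does, but at Step $k$ it re-optimizes only the
coefficients of the last $w_k:=k-f_k$ selections. The schedule $f_k=0$ gives the
OMP(co), and $f_k=k-1$ gives greedy (Gauss--Southwell) coordinate descent with
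exact line search. Our results are expressed through
\begin{equation}\label{T}
T_k:=\sum_{t=1}^k(s+f_t)^{-r/2},\qquad r:=\frac q{q-1}.
\end{equation}

The main results are Theorems \ref{rate} and \ref{crit}. The first says that if
$p>q$ and $\kappa\ge\kappa_0(p,q)$, then for every schedule and all $s,k\ge1$,
\begin{equation}\label{main}
\sup_{E\in\cE_s}e_k\ \asymp\ \beta\,\min\Big\{1,\ \big(\kappa\,T_k^{1-q}\big)^{\frac p{p-q}}\Big\},
\end{equation}
with constants depending only on $p$ and $q$. The extremal function may depend on
$k$. The second says that, for any $p$ and $q$, the OMP$_f$(co) converges for all
admissible $E$ if and only if $T_k\to\infty$.

For example, let $f_k=\lfloor(k-1)^\theta\rfloor$ with $0<\theta\le1$, and put
$\theta_*:=2(q-1)/q$. For fixed $s,\alpha,\beta$, the order in \eqref{main} is
$$
k^{-(1-\theta/\theta_*)\frac{p(q-1)}{p-q}}\quad\text{if }\theta<\theta_*,
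\qquad\qquad
(\ln k)^{-\frac{p(q-1)}{p-q}}\quad\text{if }\theta=\theta_* .
$$
If $\theta>\theta_*$, the algorithm fails to converge for a single strongly convex
function with $s=1$. For $q=3/2$, it is therefore enough to freeze $k^{0.67}$ of
the $k$ selections. For every $q<2$, greedy coordinate descent with exact line
search can fail as well. At the other end, \eqref{main} shows that the power of
$k$ in \cite{NP} is retained exactly when $f$ is bounded, and that it cannot be
improved on $\cE_s$. For $p=q=2$, Theorem \ref{quad} determines how large $T_k$
must be to halve the error, under a mild growth condition on $w_k$.

Let us compare with earlier work. Temlyakov proved the rate $k^{1-q}$ for the full
Chebyshev step without Condition 2 \cite{T1}, and exponential estimates for
$p=q=2$ \cite{T2}. For $p=q=2$, Zhang \cite{Z} bounded the number of steps needed
for recovery, and lower bounds appear in \cite{SGJN,AS}. Sharp lower bounds for
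the approximation of an element of $H$, with specially built dictionaries, are in
\cite{SX,KS}. Cheaper corrections have mostly been studied from the positive
side. Canc\`es, Ehrlacher and Leli\`evre \cite{CEL} proved convergence with no
correction, for strongly convex functions whose gradient is Lipschitz on bounded
sets and with selection by function values. Subspace updates are treated in
\cite{FN}, and gradient steps on the selected span in \cite{CP}. Algorithms that
rescale the previous iterate keep the rate $k^{1-q}$ \cite{T1,GP}. By our
results, when $q<2$ this one parameter can be worth more than $k-o(k)$ free
coefficients. We know of no earlier lower bound or convergence criterion for the
family OMP$_f$(co).

The upper bound in \eqref{main} is the argument of \cite{NP} with $s+f_k$ in place
of $s$. The new part is the construction showing that this simple count is sharp
for every schedule. As in \cite{THG}, we prescribe the iterates, values and
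gradients first and find the function afterwards. Leading an algorithm through
new coordinates one at a time is a device that goes back to \cite{NY}.

\section{Conditions on $E$}

We first derive two consequences of the conditions, and then show how to build
functions that satisfy them.

\subsection{Bounds on $\Omega$}
The next lemma shows that the two further assumptions of \cite{NP}, that $\Omega$
is bounded and that $E'$ is bounded on $\Omega$ (Condition 0 there), hold
automatically. We disregard the trivial case $e_0=0$.

\begin{lemma}\label{basic}
Let $E$ be admissible, $e_0:=E(0)-E(\bar x)$, $\alpha_0:=\max\{\alpha,e_0\}$ and
$\beta_0:=\beta\min\{1,\beta/e_0\}^{p-1}$. Then
$$
\|E'(x)\|\le2\alpha_0,\qquad E(x)-E(\bar x)\ge\beta_0\|x-\bar x\|^p,\qquad x\in\Omega .
$$
If $E\in\cE_s$, then $\alpha_0=\alpha$ and $\beta_0=\beta$.
\end{lemma}

\begin{proof}
For $\|y\|=1$, Condition 1 with $x'=x-y$ gives $\lan E'(x),y\ran\le\alpha+e_0$.
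Let $b:=\|x-\bar x\|$. If $b\le1$, the second inequality follows from Condition 2
at $\bar x$. If $b>1$, Condition 2 and convexity give
$e_0\ge E(x)-E(\bar x)\ge\beta b$, and hence
$\beta b\ge\beta(\beta/e_0)^{p-1}b^p$. The last claim holds because the two
conditions force $\beta\le\alpha$.
\end{proof}

\subsection{Functions with prescribed values and derivatives}
By {\it data} we mean a bounded family of triples
$(z_k,v_k,G_k)\in H\times\mathbb R\times H$. We put
$$
D(k,l):=v_l-v_k-\lan G_k,z_l-z_k\ran .
$$
The next two lemmas adapt known interpolation arguments to our exponents; see
\cite{THG} for $p=q=2$ and \cite{AM} for general moduli of smoothness.

\begin{lemma}\label{sup}
Let $t\ge2$, $\mu>0$, and let data satisfy $D(k,l)\ge\mu\|z_k-z_l\|^t$ for all
$k,l$. Then
$$
U(z):=\sup_k\big\{v_k+\lan G_k,z-z_k\ran+\mu\|z-z_k\|^t\big\}
$$
is convex and continuous, $U(z_k)=v_k$, $G_k\in\partial U(z_k)$, and
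\begin{equation}\label{uc}
U(z')-U(z)-\lan G,z'-z\ran\ge2^{1-t}\mu\|z'-z\|^t,\qquad z,z'\in H,\quad G\in\partial U(z).
\end{equation}
\end{lemma}

\begin{proof}
The function $U$ is convex and bounded on bounded sets, hence continuous. By
assumption, the supremum at $z_l$ is attained for $k=l$, which gives the values
and the subgradients. Clarkson's inequality, applied to each term, gives
$$
U\big(\tfrac{z+z'}2\big)\le\tfrac12U(z)+\tfrac12U(z')-2^{-t}\mu\|z'-z\|^t .
$$
The left side is at least $U(z)+\frac12\lan G,z'-z\ran$, and \eqref{uc} follows.
\end{proof}

From now on, $P:=2$ if $q<2$, and $P:=p$ if $q=2$.

\begin{lemma}\label{real}
Let $0<\lambda\le1\le C_0$. Consider data that contain $(0,0,0)$ and a triple
$(z_0,v_0,G_0)$, and satisfy $|v_k|\le1$, $\|z_k\|,\|G_k\|\le C_0$ and
\begin{equation}\label{int}
C_0D(k,l)\ge\|z_k-z_l\|^P+\lambda\|G_k-G_l\|^r\qquad\text{for all }k,l .
\end{equation}
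There are $C_1,C_2\ge1$, depending only on $p,q,C_0$, with the following property.
Let $a,\beta>0$, $C_1a^p\le1$ and $a^{p-q}\lambda^{1-q}\ge1$. Then there is a
convex Fr\'echet differentiable $E$, with minimizer $\bar x=-az_0$, such that
$$
E(\bar x+az_k)=C_1\beta a^pv_k,\qquad E'(\bar x+az_k)=C_1\beta a^{p-1}G_k ,
$$
and Conditions 1 and 2 hold with the constants
$\alpha=C_2\beta a^{p-q}\lambda^{1-q}$ and $\beta$. If $p=2$, then $E$ is strongly
convex on $H$.
\end{lemma}

\begin{proof}
Here $c,C>0$ depend only on $p,q,C_0$. We find a convex $\Psi$ with
$\Psi(z_k)=v_k$ and $\Psi'(z_k)=G_k$, and set
$E(x):=C_1\beta a^p\Psi(z_0+x/a)$. Then $E'(\bar x)=0$ and
$E(0)-E(\bar x)\le\beta$.

\smallskip
\noindent{\bf Case 1: $P=2$.}
The derivative of $\Phi(z):=\|z\|^p$ is Lipschitz on bounded sets. Put
$\tilde v_k:=v_k-\mu\Phi(z_k)$ and $\tilde G_k:=G_k-\mu\Phi'(z_k)$. If
$\mu=\mu(p,C_0)$ is small, the data $(z_k,\tilde v_k,\tilde G_k)$ satisfy
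$$
\tilde D(k,l)=D(k,l)-\mu D_\Phi(z_k,z_l)\ge\tfrac12D(k,l)\ge c\lambda\|\tilde G_k-\tilde G_l\|^r .
$$
For the dual data $(\tilde G_k,\lan\tilde G_k,z_k\ran-\tilde v_k,z_k)$, the
corresponding quantity is $\tilde D(l,k)$. Apply Lemma \ref{sup} to them with
$t=r$, and let $F(z):=\sup_G\{\lan z,G\ran-U(G)\}$. Since $U$ grows
superlinearly, the supremum is attained, and it is attained at $G$ exactly when
$z\in\partial U(G)$. For such $G$, \eqref{uc} gives
$$
0\le F(z')-F(z)-\lan G,z'-z\ran\le\sup_{b\ge0}\big(b\|z'-z\|-c\lambda b^r\big)
\le C\lambda^{1-q}\|z'-z\|^q .
$$
Thus $F'(z)=G$. In particular $F(z_k)=\tilde v_k$ and $F'(z_k)=\tilde G_k$, and we
take $\Psi:=F+\mu\Phi$.

By \eqref{uc} for the single triple $(0,0,0)$, we have
$D_\Phi(z,z')\ge2^{1-p}\|z'-z\|^p$. So with $C_1:=2^{p-1}/\mu$, the inequality of
Condition 2 holds for all $x,x'\in H$. It follows that $\|x-\bar x\|\le1$ on
$\Omega$. For $x\in\Omega$ and $\|x'-x\|\le1$ we obtain
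$$
D_E(x,x')\le C\beta\|x'-x\|^2+C\beta a^{p-q}\lambda^{1-q}\|x'-x\|^q ,
$$
which gives Condition 1.

\smallskip
\noindent{\bf Case 2: $P=p>2=q$.}
Let $\mu:=\lambda/C_0$ and $\tilde z_k:=z_k-\mu G_k$. The data
$(\tilde z_k,v_k-\frac\mu2\|G_k\|^2,G_k)$ satisfy
\begin{equation}\label{mor}
\tilde D(k,l)=D(k,l)-\tfrac\mu2\|G_k-G_l\|^2\ge\tfrac12D(k,l)\ge c\|\tilde z_k-\tilde z_l\|^p .
\end{equation}
Apply Lemma \ref{sup} to them with $t=p$, and let
$\Psi(z):=\min_y\{U(y)+\|z-y\|^2/(2\mu)\}$ be the Moreau envelope of $U$. The
minimizer $y$ is characterized by $(z-y)/\mu\in\partial U(y)$. Moreover,
$\Psi'(z)=(z-y)/\mu$ and $D_\Psi(z,z')\le\|z'-z\|^2/(2\mu)$. This gives the
interpolation, with $y=\tilde z_k$ for $z=z_k$, and Condition 1. If $y'$
corresponds to $z'$, the identity in \eqref{mor} together with \eqref{uc} gives
\begin{align*}
D_\Psi(z,z')&\ge c\|y'-y\|^p+\frac1{2\mu}\|(z'-z)-(y'-y)\|^2\\
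&\ge c\min\big\{\|z'-z\|^p,\ \lambda^{-1}\|z'-z\|^2\big\}.
\end{align*}
As $a^{p-2}\lambda^{-1}\ge1$, we get $D_E(x,x')\ge cC_1\beta\|x'-x\|^p$ for
$\|x'-x\|\le1$. We take $C_1\ge1/c$.
\end{proof}

\section{Greedy algorithms with frozen coefficients}\label{alg}

Let $f$ be a schedule. Note that $w_k=k-f_k$ is positive and nondecreasing.

\medskip
\noindent{\bf Orthogonal Matching Pursuit with schedule $f$ (OMP$_f$(co)):}
\begin{itemize}
\item {\bf Step $0$}: Put $x_0:=0$ and $W_0:=\emptyset$.
\item {\bf Step $k$}: Choose $\psi_k\in\{\varphi_j\}$ that maximizes
$|\lan E'(x_{k-1}),\varphi_j\ran|$. Form the {\it window}
$W_k:=\{\psi_t:\ f_k<t\le k\}$, and let $x_k$ minimize $E$ over
$x_{k-1}+\spn W_k$.
\end{itemize}

\medskip
The maximum is taken over the whole basis. A frozen vector can therefore be
selected again, and it then returns to the window. For admissible $E$, the point
$x_k$ exists because $\Omega$ is bounded. By Condition 2, it is the only point of
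$x_{k-1}+\spn W_k$ at which $E'$ is orthogonal to $W_k$. Our upper bounds hold
however ties are broken, and our examples have no ties.

The result that we extend is the following one, which we state for the class
$\cE_s$.

\begin{theorem}[\cite{NP}, Theorem 4.5]
Let $f_k=0$ for all $k$, and let $E\in\cE_s$. For $k\ge2$,
$$
e_k\le Cs^{\frac{pq}{2(p-q)}}k^{-\frac{p(q-1)}{p-q}}\quad\text{if }p>q,\qquad\quad
e_k\le e_0(1-c/s)^{k-1}\quad\text{if }p=q=2,
$$
where $c,C>0$ depend on $p,q,\alpha,\beta$.
\end{theorem}

For a fixed $E$ the OMP(co) eventually selects the whole support of $\bar x$,
since $x_k\to\bar x$, and from then on $e_k=0$. This is why the extremal function
in \eqref{main} must be allowed to depend on $k$.

\section{Main results}

\subsection{The upper estimate}

\begin{lemma}\label{up}
Let $E$ be admissible, $\ell:=\frac{p-q}{p(q-1)}$ and
$\gamma:=\frac12(2\alpha_0/\beta_0)^{1-r}$. For every schedule,
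$$
e_k\le\beta_0(\ell\gamma T_k)^{-1/\ell}\quad\text{if }p>q,\qquad\qquad
e_k\le e_0\exp(-\gamma T_k)\quad\text{if }p=q=2 .
$$
\end{lemma}

\begin{proof}
We follow \cite{NP}, and may assume that $e_k>0$. Let
$g:=|\lan E'(x_{k-1}),\psi_k\ran|$. By Lemma \ref{basic}, we may use Condition 1
for a step of length $(g/2\alpha_0)^{r-1}\le1$ along $\pm\psi_k$. This gives
$e_k\le e_{k-1}-\frac12(2\alpha_0)^{1-r}g^r$. The vector $E'(x_{k-1})$ is
orthogonal to $W_{k-1}$, and $x_{k-1}-\bar x$ has at most $s+f_k$ nonzero
coefficients outside $W_{k-1}$. Hence
$$
e_{k-1}\le\lan E'(x_{k-1}),x_{k-1}-\bar x\ran\le g\,(s+f_k)^{1/2}(e_{k-1}/\beta_0)^{1/p}.
$$
Since $r(1-1/p)=1+\ell$, the numbers $a_k:=e_k/\beta_0$ satisfy
$$
a_k\le a_{k-1}\big(1-\gamma(s+f_k)^{-r/2}a_{k-1}^\ell\big).
$$
This proves the claim for $\ell=0$. For $\ell>0$, the inequality
$(1-x)^{-\ell}\ge1+\ell x$ gives
$a_k^{-\ell}\ge a_{k-1}^{-\ell}+\ell\gamma(s+f_k)^{-r/2}$, and we sum over the
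steps.
\end{proof}

\subsection{Auxiliary lemmas for the lower estimate}\label{aux}

The proof above is tight when both $x_k-\bar x$ and $E'(x_k)$ are spread evenly
over about $s+f_k$ coordinates outside the window. We shall make $x_k-\bar x$ a
wave of this shape, which gains coordinates at its front just before they are
frozen, and loses its oldest coordinates when they are selected again. A slightly
larger entry of the gradient steers each selection. The difficulty is that strong
convexity forces a decrease of $E$ of order $\|x_k-x_{k-1}\|^2$ at each step. The
coefficients must therefore move in small installments. A long window allows this
directly, while a short one requires repeated selections.

Throughout this subsection we fix $s\ge1$, a schedule, a horizon
$1\le K\le\infty$ with $T_K<\infty$, and a number $0<\lambda\le(1+T_K)^{-1}$. If
$p=q=2$, we assume in addition that
\begin{equation}\label{Lam}
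\Lambda:=\sum_{i\ge0}1/w_{2^i}<\infty .
\end{equation}
Constants $c,C>0$ depend only on $p$ and $q$, and on $\Lambda$ if $p=q=2$. We may
assume that $f_k\to\infty$. This is automatic if $K=\infty$. Otherwise we redefine
$f_{K+t}:=f_K+\lfloor t/2\rfloor$ for $t\ge1$, which increases $\Lambda$ by at
most $5$.

\medskip
\noindent{\bf Stages and periods.}
For $i\ge0$, {\it stage} $i$ consists of the steps $k$ for which $f_k$ lies in
\begin{equation}\label{stage}
\big[\,64s(2^i-1),\ 64s(2^{i+1}-1)\,\big).
\end{equation}
Each stage will be declared {\it wide} or {\it narrow} and given a positive
integer $\bar R_i$, which divides $2^i$ if the stage is narrow. We cut
\eqref{stage} into $N_i$ equal intervals:
\begin{itemize}
\item $N_i=8s2^i$ intervals of length $8$, if the stage is wide;
\item $N_i=s2^i/\bar R_i$ intervals of length $64\bar R_i$, if it is narrow.
\end{itemize}
List all the endpoints, which are multiples of $8$, as
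$0=\sigma_{2s-1}<\sigma_{2s}<\cdots$. For $n\ge2s$, {\it period} $n$ is the set of
steps
$$
I_n:=\{k\ge1:\ \sigma_{n-1}\le f_k<\sigma_n\}.
$$
It is a finite interval with at least $8$ elements, and we call it wide or narrow
according to its stage. Let $n(k)$ be the period of Step $k$, with $n(0):=2s$ and
$n(\infty):=\infty$. For a period $n$ of stage $i$, let $\tau_n$ be the distance
from $n$ to the nearer of the first and last periods of that stage, and put
$$
R_n:=\min\{\bar R_i,\ 1+\lfloor\tau_n/8\rfloor\}.
$$
Directly from this definition,
\begin{equation}\label{R}
R_m\le2R_n+|m-n|/8,\qquad R_n\le1+(n-2s)/8\le n/2,\qquad m,n\ge2s .
\end{equation}

\begin{lemma}\label{plan}
The types of the stages and the numbers $\bar R_i$ can be chosen so that:

\noindent{\rm(i)} If stage $i$ is wide and $\bar R_i\ge2$, then $w_k\ge8\bar R_i$
throughout the stage. If stage $i$ is narrow, then $w_k\le16\bar R_i$ for all $k$
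up to the end of the stage.

\noindent{\rm(ii)} We have $\lambda(R_n/n)^{r/2}\le C/n$ for all $n$, and
$$
\lambda\sum_{k=1}^Kn(k)^{-r/2}\le C,\qquad\sum_{n=2s}^{n(K)}(nR_n)^{-P/2}\le C .
$$

\noindent{\rm(iii)} The sum of $1/(nR_n)$ over the narrow periods is at most
$10^{-7}$, and every narrow period has $n\ge10^7$.
\end{lemma}

\begin{proof}
Let $\omega_i$ be the value of $w_k$ at the first step of stage $i$, and put
$L_i:=\lfloor\log_2\max\{1,\omega_i/8\}\rfloor$. This sequence is nondecreasing,
and (i) holds provided that
\begin{equation}\label{L}
\bar R_i\le2^{L_i}\ \text{ for wide stages},\qquad
\bar R_i\ge2^{L_{i+1}}\ \text{ for narrow stages}.
\end{equation}
The second claim in (iii) follows from the first, because $R_n=1$ in the first
period of a stage.

Our choices will satisfy $\bar R_i\le2^{i/2}$ in narrow stages. The periods $n$ of
stage $i$ satisfy $2s\le n\le16s2^i$, and $n\ge N_{i-1}$ if $i\ge1$. In
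particular, $n\ge cs2^{i/2}$. Therefore, in stage $i$,
\begin{equation}\label{taper}
\frac1{nR_n}\le\frac1{n\bar R_i}+\frac8{n(1+\tau_n)},\qquad
\sum_{n\text{ in stage }i}\frac8{n(1+\tau_n)}\le\frac{C\ln(16s2^i)}{s2^{i/2}}\le C2^{-i/4}.
\end{equation}
Let $H_i$ be the sum of $1/n$ over the periods of stage $i$. Call stage $i$
{\it regular} if $i=0$ or stage $i-1$ is wide. In a regular stage $n\ge2s2^i$, so
$H_i\le C$ and $n(k)\ge c(s+f_k)$. Hence the regular stages contribute at most
$C\lambda T_K\le C$ to the first sum in (ii).

\smallskip
\noindent{\bf Case 1: $q=2$.}
Declare all stages wide, so that all are regular. If $p>2$, take $\bar R_i:=1$; the
second sum in (ii) is then at most $\sum n^{-p/2}$. If $p=2$, take
$\bar R_i:=\min\{2^{L_i},\lfloor1/\lambda\rfloor\}$. Since $\omega_i\ge w_{2^i}$,
we have $1/\bar R_i\le16/w_{2^i}+2\lambda$. By \eqref{taper}, the second sum is at
most
$$
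C\Lambda+2\lambda\sum_{k=1}^Kn(k)^{-1}+C\le C .
$$
In both cases \eqref{L} holds, and $\lambda R_n\le1$ gives the remaining claim in
(ii).

\smallskip
\noindent{\bf Case 2: $q<2$.}
Let $\epsilon:=(r-2)/(2r)\in(0,1/2)$, and let $i_0\ge1$ be an integer to be chosen.
Declare stage $i$ narrow if $i\ge i_0$ and $L_{i+2}\le\epsilon i$, and wide
otherwise. Put $\bar R_i:=2^{\rho_i}$, where
$$
\rho_i:=\begin{cases}
\min\{\lfloor\epsilon i\rfloor,\ L_i\},&\text{stage $i$ wide},\\
\min\{\lfloor\epsilon i\rfloor,\ L_{i^+}+i^+-i+i_0\},&\text{stage $i$ narrow}.
\end{cases}
$$
Here $i^+$ is the first wide stage after $i$; if there is none, the second entry
is omitted. Then \eqref{L} holds. In stage $i$ we have $R_n\le2^{\epsilon i}$ and
$n\ge cs2^{(1-\epsilon)i}$. As $\epsilon r/2\le(1-\epsilon)(r/2-1)$, we get
$R_n^{r/2}\le Cn^{r/2-1}$, which gives the first claim in (ii).

If stage $i$ is not regular, then $L_{i+1}\le\epsilon i$, so its steps satisfy
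$k=f_k+w_k\le Cs2^i$. Such stages contribute at most
$C\sum_is2^i(s2^{(1-\epsilon)i})^{-r/2}\le C$ to the first sum in (ii), because
$(1-\epsilon)r>2$.

It remains to sum $1/(nR_n)$. In this paragraph $C$ is independent of $i_0$. Let
$i_1<i_2<\cdots$ be the wide stages with index at least $i_0$. For $m\ge3$,
$$
L_{i_m}\ge L_{i_{m-2}+2}>\epsilon\, i_{m-2}\ge\epsilon(m-2),
$$
so $\sum_m2^{-L_{i_m}/2}\le C$. Grouping the narrow stages according to $i^+$, we
obtain
$$
\sum_{i\text{ narrow}}2^{-\rho_i/2}\le C2^{-\epsilon i_0/2},\qquad\qquad
\sum_{i\text{ wide}}2^{-\rho_i/2}\le i_0+C .
$$
If stage $i$ is not regular, then
$H_i\le1+\ln(16s2^i/N_{i-1})\le C(1+\rho_{i-1})$. Here $\rho_{i-1}\le\rho_i+1$ if
stage $i$ is narrow, and $\rho_{i-1}\le\rho_i+1+i_0$ if it is wide. Thus
$H_i/\bar R_i$ is at most $C2^{-\rho_i/2}$ for every narrow stage, and at most
$Ci_02^{-\rho_i/2}$ for every wide stage. By \eqref{taper}, a large $i_0=i_0(q)$
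gives (iii), and then the second sum in (ii) is bounded by a constant depending
on $q$.
\end{proof}

\noindent{\bf The wave.}
We fix the choices of Lemma \ref{plan}. Split the basis into two infinite families
$\{u_j\}_{j\ge s}$ and $\{\chi_k\}_{k\ge1}$, and put
$$
\Gamma_n:=\sum_{n/2\le j<n}j^{-1/2}u_j\quad(n\ge2s),\qquad y_0:=\Gamma_{2s}.
$$
Note that $1/2\le\|\Gamma_n\|^2\le1$, and that $y_0$ has exactly $s$ nonzero
coefficients. Starting from $y_0$, the coefficient of $u_j$ will make the
following {\it moves}.
\begin{itemize}
\item Its {\it rise}, for $j\ge2s$ only: in each of the periods
$j-R_j+1,\dots,j$, it increases once, by $j^{-1/2}/R_j$.
\item Its {\it fall}: in each of the periods $2j+1,\dots,2j+R_{2j+1}$, it
decreases once, by $j^{-1/2}/R_{2j+1}$.
\end{itemize}
We call a rise or a fall a {\it ramp}, with {\it anchor} $b=j$ or $b=2j+1$,
respectively. Its periods $n$ satisfy $|n-b|\le R_b-1\le\tau_b/8\le b/8$, so a
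ramp lies within one stage. With \eqref{R}, we see that whenever $u_j$ moves in
period $n$,
\begin{equation}\label{move}
R_n/3\le R_b\le3R_n,\qquad n/4\le j\le2n .
\end{equation}
Consequently, period $n$ contains at most $6R_n$ moves, and each has size
comparable to $n^{-1/2}/R_n$.

Next we assign the moves to steps and name the vectors $\psi_k$ that are to be
selected. At a {\it working} step $k$, we take $\psi_k=u_j$ for some $j$, and
$u_j$ makes its move of the current period at that step. All other steps are
{\it idle}.
\begin{itemize}
\item Let $n$ be a period of a narrow stage $i$. Each vector that moves in this
period gets its own working step $k\equiv2\pmod4$ in
$(\sigma_{n-1}+16\bar R_i,\sigma_n]$. There are $12\bar R_i$ such $k$. For each of
them, $f_k<k\le\sigma_n$ and, by Lemma \ref{plan}(i), $f_{k-1}\ge\sigma_{n-1}$.
Thus both $k-1$ and $k$ belong to $I_n$.
\item Let $n$ be a wide period. If $n=2j+1$, the first step $k\equiv2\pmod4$ of
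$I_n$ is a working step for $u_j$. All other moves of the period are made at its
last step. In addition, we put $\psi_{\sigma_n}:=u_n$. This step is idle, since
$8$ divides $\sigma_n$.
\item At all remaining steps, $\psi_k:=\chi_k$.
\end{itemize}
Let $y_k$ be the vector obtained from $y_0$ by the moves of Steps $1,\dots,k$, and
let $W_k:=\{\psi_t:f_k<t\le k\}$. We have $0\le\lan y_k,u_j\ran\le j^{-1/2}$, with
equality on the right when $u_j$ occurs in $\Gamma_{n(k)}$.

\begin{lemma}\label{legal}
For every $k\ge1$:

\noindent{\rm(i)} $\Gamma_{n(k)}\perp W_k$ and $\psi_k\notin W_{k-1}$;

\noindent{\rm(ii)} $y_k-y_{k-1}\in\spn W_k$;

\noindent{\rm(iii)} if $k$ is idle, then $\psi_k\ne\psi_t$ for $1\le t<k$, and
$\psi_k\perp y_t$ for $0\le t<k$.
\end{lemma}

\begin{proof}
Before its fall, $u_j$ is selected only at steps $t\le\sigma_j$, and not at all if
$j<2s$. These selections have left the window in all periods after period $j$. If
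$u_j$ occurs in $\Gamma_n$, then $j<n<2j+1$, so the first part of (i) follows. The
second part follows in the same way when $k$ is a working step of a wide period
$2j+1$, since $n(k-1)\ge2j>j$. If $k$ is a working step of a narrow period $n$,
all earlier selections of $\psi_k$ were made at steps
$t\le\sigma_{n-1}\le f_{k-1}$. An idle step selects a vector for the first time.
This proves (i) and the first part of (iii).

For (ii) we need only consider moves assigned to the last step $k$ of a period $n$
in a wide stage $i$. There $f_k=\sigma_n-1$. If $u_j$ is rising, then
$\sigma_j=\sigma_n+8(j-n)$ with $0\le j-n<\bar R_i$. By Lemma \ref{plan}(i),
$w_k\ge1+8(j-n)$, and so
\begin{equation}\label{early}
f_k<\sigma_j\le k .
\end{equation}
Hence $u_j\in W_k$. If $u_j$ is falling and $n>2j+1$, then
$2\le n-2j\le\bar R_i$, and $u_j$ was selected at a step $t\in I_{2j+1}$. Since
$t=f_t+w_t\ge\sigma_{2j}+8\bar R_i\ge\sigma_n>f_k$, again $u_j\in W_k$. Finally,
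\eqref{early} shows that a vector that rises in a wide stage makes no move before
its idle selection. This completes (iii).
\end{proof}

\begin{lemma}\label{wave}
Let $k,l\ge0$, $n:=n(k)$, $m:=n(l)$, $h:=|m-n|$ and
$Q:=\lan\Gamma_n,y_k-y_l\ran$. Then $Q\ge0$, $\|y_k\|\le C$ and
$\|\Gamma_n-\Gamma_m\|^2\le C\min\{1,h/n\}$. If $h\ge4$, then
$$
Q\ge\frac V{84},\qquad\|y_k-y_l\|^2\le CV,\qquad\text{where}\quad
V:=\min\Big\{1,\frac hn\Big\}\min\Big\{1,\frac h{R_n}\Big\}.
$$
\end{lemma}

\begin{proof}
By \eqref{move}, $y_k$ involves only indices $n/4\le j\le2n$, so $\|y_k\|\le C$.
If $h\le n/2$, then $\Gamma_n-\Gamma_m$ has at most $2h$ terms, all with
$j\ge n/4$. For larger $h$ we use $\|\Gamma_n\|,\|\Gamma_m\|\le1$. Next,
$$
Q=\sum_{n/2\le j<n}j^{-1/2}\big(j^{-1/2}-\lan y_l,u_j\ran\big)
$$
is a sum of nonnegative terms.

Let $h\ge4$. If $m<n$, keep the terms with $j\ge n-h/2$. At Step $l$, such a $u_j$
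has at least $h/2$ moves of its rise, or all of them, still to make. If $m>n$,
keep the terms with $2j\le n+h/2$. At Step $l$, such a $u_j$ has made at least
$h/2-1\ge h/4$ moves of its fall, or all of them. In both cases we have kept at
least $\min\{\lfloor h/4\rfloor,\lfloor n/2\rfloor\}\ge\min\{h,n\}/7$ terms, and
the anchors satisfy $R_b\le2R_n+h$ by \eqref{R}. Each term is therefore at least
$$
\frac1n\cdot\frac h{4(2R_n+h)}\ge\frac1{12n}\min\Big\{1,\frac h{R_n}\Big\},
$$
which gives $Q\ge V/84$.

If $h>n/2$, then $V\ge1/2$ and the last estimate is clear. Otherwise $y_k-y_l$
comes from moves in at most $h+1$ periods $\nu\ge n/2$, and \eqref{move} gives
$$
\|y_k-y_l\|^2\le\sum_jj^{-1/2}|\lan y_k-y_l,u_j\ran|\le Ch/n .
$$
This suffices if $h\ge R_n$. If $h<R_n$, these periods have $R_\nu\ge R_n/3$ by
\eqref{R}. Each then contributes a vector of norm at most $C(nR_n)^{-1/2}$, and
$\|y_k-y_l\|^2\le Ch^2/(nR_n)$.
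\end{proof}

\noindent{\bf The data.}
We now prescribe the decrease $d_k$ of the objective at each step. From here on,
all step indices are finite and at most $K$. Let $o_k:=1$ if $k$ is the first step
of its period, and $o_k:=0$ otherwise. For $k\ge1$ and $n=n(k)$, put
$$
\delta_k:=\lambda n^{-r/2}+\|y_k-y_{k-1}\|^P+o_k(nR_n)^{-P/2},
$$
with $\delta_{K+1}:=0$ if $K<\infty$. The increments $y_k-y_{k-1}$ within period
$n$ are orthogonal, and their squared norms add up to at most $C/(nR_n)$. Hence
Lemma \ref{plan}(ii) gives
\begin{equation}\label{delta}
\delta_k\le\frac C{nR_n},\qquad\sum_k\delta_k\le C .
\end{equation}
Let $B:=400$ and $\eta>0$. Define $d_k:=\eta\delta_k+d_k'+d_k''$, where
$$
d_k':=\begin{cases}\eta\delta_{k+1},&k\text{ odd},\\0,&k\text{ even},\end{cases}
\qquad
d_k'':=\begin{cases}o_kB^2/(2nR_n),&n\text{ narrow},\\0,&n\text{ wide}.\end{cases}
$$
A working step $k$ is even and is never the first step of a narrow period. So
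$k-1$ is idle and $d_k=\eta\delta_k\le d_{k-1}$. Put $g_k:=5Bn(k)^{-1/2}$ for
$0\le k<K$, and $g_K:=0$ if $K<\infty$. By \eqref{move}, \eqref{delta} and Lemma
\ref{plan}(iii), we can fix a small constant $\eta$ such that
\begin{gather}
\sum_kd_k\le\frac18,\qquad d_k\le\frac{B^2}{n(k)},\label{d1}\\
2d_k\le g_{k-1}|\lan y_k-y_{k-1},\psi_k\ran|\quad\text{for every working step }k.\label{d2}
\end{gather}
Let $\zeta_k$ be the sum of $2\sqrt{d_t}\,\psi_t$ over the idle steps $t\le k$,
and $\zeta^k$ the same sum over the idle steps $t>k$. The terms are orthogonal by
Lemma \ref{legal}(iii). Let $\varepsilon_k:=-1$ if $k$ is a working step at which
$\psi_k$ falls, and $\varepsilon_k:=1$ otherwise. For $k\ge0$, define
\begin{equation}\label{data}
z_k:=y_k+\zeta_k,\qquad v_k:=\frac14-\sum_{t=1}^kd_t,\qquad
G_k:=\Gamma_{n(k)}-\zeta^k-\varepsilon_{k+1}g_k\psi_{k+1},
\end{equation}
and add the triple $(z_*,v_*,G_*):=(0,0,0)$. The vectors
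$z_k,\zeta_k,\zeta^k,\Gamma_n$ have nonnegative coefficients. By Lemma
\ref{legal}(iii), the support of $\zeta^k$ is disjoint from that of $z_k$, and
hence from that of $\Gamma_{n(k)}$.

\begin{lemma}\label{check}
These data satisfy the assumptions of Lemma \ref{real} with $C_0\le C$.
\end{lemma}

\begin{proof}
We have $1/8\le v_k\le1/4$ and $\|z_k\|,\|G_k\|\le C$, so only \eqref{int} needs
proof. First let $k\ne l$ be integers, and keep the notation of Lemma \ref{wave}.
Let $J$ be the set of steps $t$ with $\min\{k,l\}<t\le\max\{k,l\}$, and put
$\Delta:=\sum_{t\in J}d_t=|v_k-v_l|$.

\smallskip
\noindent{\bf Claim 1.} $D(k,l)\ge(\Delta+Q)/2$.

\smallskip
The remarks on signs and supports give
$$
\lan\Gamma_n,z_k-z_l\ran\ge Q,\qquad
\lan\zeta^k,z_l-z_k\ran=\lan\zeta^k,z_l\ran\ge4\sum_{k<t\le l,\ t\text{ idle}}d_t .
$$
Hence, with $S:=\varepsilon_{k+1}g_k\lan\psi_{k+1},z_l-z_k\ran$,
\begin{equation}\label{Dkl}
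D(k,l)\ge v_l-v_k+Q+S+4\sum_{k<t\le l,\ t\text{ idle}}d_t .
\end{equation}
If $k=K$, then $S=0$. If $k+1$ is idle, then $\psi_{k+1}\perp z_k$ and $S\ge0$.
Suppose that $k+1$ is a working step, with $\psi_{k+1}=u_j$. The sequence
$\lan z_t,u_j\ran$ is nondecreasing before the fall of $u_j$ and nonincreasing
from then on. If $u_j$ is rising at Step $k+1$, then $n(k+1)=n$ is narrow,
$j\ge n$, and $u_j$ has no idle selection. In that case Lemma \ref{plan}(iii)
gives
\begin{equation}\label{small}
0\le g_k\lan z_t,u_j\ran\le5B/n\le1/168\qquad\text{for all }t .
\end{equation}

Let $l>k$. By monotonicity and \eqref{d2}, $S\ge2d_{k+1}$, unless $u_j$ is rising
at Step $k+1$ and $m>2j$. In this exceptional case $h>n\ge10^7$, so $Q\ge1/84$,
and \eqref{d2} and \eqref{small} give $S\ge2d_{k+1}-Q/2$.

Let $l<k$. Only earlier moves of the current ramp of $u_j$, made at steps in $J$,
contribute negatively to $S$. There are none if the stage is wide. If it is
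narrow, consider such a move, made in period $\nu-1$. Then $\nu\le n$, and periods
$\nu$ and $n$ both belong to the ramp. By \eqref{move}, $j\ge\nu/4$ and
$n\ge j/2$, so the move lowers $S$ by
$$
\frac{5B}{\sqrt{nj}\,R_b}\le\frac{15\sqrt{32}\,B}{\nu R_\nu}\le\frac{B^2}{4\nu R_\nu}.
$$
This is half of $d_t''$ for the first step $t$ of period $\nu$, and that step
belongs to $J$. Summing over the moves, we get $S\ge-\Delta/2$.

For $l<k$ we have $v_l-v_k=\Delta$, so the claim follows from \eqref{Dkl}. For
$l>k$, each working step $t\in J$ other than $k+1$ follows an idle step
$t-1\in J$ with $d_{t-1}\ge d_t$. The last two terms of \eqref{Dkl} therefore add
up to at least $2\Delta-Q/2$. Since $v_l-v_k=-\Delta$, the claim follows again.

\smallskip
\noindent{\bf Claim 2.} $\|z_k-z_l\|^P+\lambda\|G_k-G_l\|^r\le C(\Delta+Q)$.

\smallskip
We treat the terms in \eqref{data} one at a time, using $P,r\ge2$ and
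$\lambda\le1$. First,
$$
\|\zeta_k-\zeta_l\|^2=\|\zeta^k-\zeta^l\|^2\le4\Delta\le1 .
$$
Second, $J$ contains one of $k,k+1$ and one of $l,l+1$. The first term of
$\delta_t$ thus gives
\begin{equation}\label{spike}
\lambda n^{-r/2}+\lambda m^{-r/2}\le C\Delta ,
\end{equation}
and so $\lambda(g_k^r+g_l^r)\le C\Delta$.

Third, if $h\ge4$, then $\|y_k-y_l\|^P\le CQ$ by Lemma \ref{wave}. If $h\le3$,
then
$$
\|y_k-y_l\|^P\le C\sum_{t\in J}\|y_t-y_{t-1}\|^P\le C\Delta .
$$
For $P=2$, this holds because each coordinate moves at most four times in $J$. For
$P>2$, all $R_\nu$ equal $1$, and $J$ contains at most eight moves.

Finally, $\lambda\|\Gamma_n-\Gamma_m\|^r\le C\lambda\min\{1,h/n\}^{r/2}$. For
$h\le3$ this is at most $C\Delta$ by \eqref{spike}. For $h\ge\max\{4,R_n\}$ it is
at most $CQ$ by Lemma \ref{wave}. In the remaining case $4\le h<R_n$, we have
$P=2$, and Lemma \ref{plan}(ii) gives
$$
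\lambda(h/n)^{r/2}\le\frac Cn\Big(\frac h{R_n}\Big)^{r/2}\le\frac{Ch}{nR_n}\le C\Delta .
$$
The last inequality holds because $J$ contains the first steps of $h$ periods
$\nu$ with $\nu\le2n$ and $R_\nu\le3R_n$. This proves Claim 2.

\smallskip
The two claims give \eqref{int} for integer indices. For the pairs that involve
$*$, a constant lower bound for $D$ is enough. We have $D(*,k)=v_k\ge1/8$. The
last term of $G_k$ contributes negatively to $\lan G_k,z_k\ran$ only in the
situation of \eqref{small}. Hence
$$
D(k,*)=\lan G_k,z_k\ran-v_k\ge\|\Gamma_n\|^2-\frac1{168}-\frac14\ge\frac18 .
$$
This completes the proof.
\end{proof}

Let $C_1,C_2$ be the constants that Lemmas \ref{real} and \ref{check} provide.
They depend only on $p$ and $q$, and on $\Lambda$ if $p=q=2$. In particular, they
do not depend on $\lambda$, which we now choose.

\begin{lemma}\label{low}
Let $s$, $f$ and $K$ be as above. Suppose that $\kappa\ge C_2$, and that $a>0$
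satisfies
\begin{equation}\label{a}
C_1a^p\le1,\qquad C_2a^{p-q}(1+T_K)^{q-1}\le\kappa .
\end{equation}
Then there is $E\in\cE_s$, strongly convex on $H$ if $p=2$, for which the
OMP$_f$(co) meets no ties at the steps $k\le K$, and at all these steps
$$
e_k\ge e_0/2\ge\beta a^p/8,\qquad\|x_k-\bar x\|\ge a/2 .
$$
\end{lemma}

\begin{proof}
Define $\lambda$ by $C_2a^{p-q}\lambda^{1-q}=\kappa$. Then
$\lambda\le(1+T_K)^{-1}$ and $a^{p-q}\lambda^{1-q}\ge1$. Lemma \ref{real}, applied
to the data \eqref{data}, gives $E\in\cE_s$ with $\bar x=-ay_0$.

We show by induction that the algorithm selects the vectors $\psi_k$ named above,
and that $x_k=\bar x+az_k$. This holds for $k=0$. Suppose that it holds up to some
$k<K$. Then $E'(x_k)$ is a positive multiple of $G_k$. By \eqref{d1}, all
coefficients of $\Gamma_{n(k)}-\zeta^k$ are at most $2Bn(k)^{-1/2}$ in modulus.
The coefficient of $\psi_{k+1}$ in $G_k$ is thus at least $3Bn(k)^{-1/2}$ in
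modulus, and $\psi_{k+1}$ is the only possible selection. By Lemma \ref{legal},
$z_{k+1}-z_k\in\spn W_{k+1}$, and each of the three terms of $G_{k+1}$ is
orthogonal to $W_{k+1}$. Therefore $x_{k+1}=\bar x+az_{k+1}$.

The estimates follow from $e_k=C_1\beta a^pv_k$, $v_k\ge v_0/2=1/8$, and
$\|z_k\|\ge\|\Gamma_{n(k)}\|\ge1/2$.
\end{proof}

\subsection{Sharp rates for OMP$_f$(co)}

In the next theorem, the suprema include all ways of breaking ties.

\begin{theorem}\label{rate}
Let $1<q\le2\le p<\infty$ and $p>q$. There are $\kappa_0,c,C>0$, depending only on
$p$ and $q$, such that the following holds whenever
$\kappa=\alpha/\beta\ge\kappa_0$. For every schedule $f$ and all $s,k\ge1$, the
OMP$_f$(co) satisfies
$$
c\beta A_k^p\le\sup_{E\in\cE_s}e_k\le C\beta A_k^p,\qquad
cA_k\le\sup_{E\in\cE_s}\|x_k-\bar x\|\le CA_k,
$$
where $A_k:=\min\{1,(\kappa T_k^{1-q})^{1/(p-q)}\}$ and $T_k$ is given by
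\eqref{T}.
\end{theorem}

\begin{proof}
The upper bound for $e_k$ follows from $e_k\le e_0\le\beta$ and Lemma \ref{up},
since $(r-1)/\ell=p/(p-q)$. Lemma \ref{basic} then gives the upper bound for the
norm. For the lower bounds, take $\kappa_0:=C_2$ and apply Lemma \ref{low} with
$K=k$ and the largest $a$ allowed by \eqref{a}. If $T_k\le1$, then $a\ge c$,
because $\kappa\ge C_2$. Otherwise $1+T_k\le2T_k$. In both cases $a\ge cA_k$.
\end{proof}

If $f$ is unbounded, then $T_k=o(k)$ for each fixed $s$, so the rate of \cite{NP}
is lost. If $f_k\le s$ for all $k$, only a constant factor is lost.

\begin{theorem}\label{quad}
Let $p=q=2$ and $s,k\ge1$.

\noindent{\rm(i)} For every schedule and every $E\in\cE_s$, we have
$e_k\le e_0\exp(-T_k/(4\kappa))$.

\noindent{\rm(ii)} If the schedule satisfies \eqref{Lam}, there is
$c=c(\Lambda)>0$ such that, whenever $1+T_k\le c\kappa$, some $E\in\cE_s$ has
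$e_k\ge e_0/2>0$.
\end{theorem}

\begin{proof}
Part (i) is Lemma \ref{up}. Part (ii) is Lemma \ref{low} with $K=k$,
$a=C_1^{-1/2}$ and $c=1/C_2$.
\end{proof}

Part (ii) concerns only the first halving of the error. As an illustration, let
$f_k=\lfloor k/2\rfloor$, so that $\Lambda=3$ and
$\ln(1+k/s)\le T_k\le2\ln(1+k/s)$. For large $\kappa$, the number of steps needed
to halve the error on all of $\cE_s$ lies between $s\exp(c\kappa)$ and
$s\exp(C\kappa)$. With the full Chebyshev step, $\lceil3\kappa s\rceil$ steps are
enough.

\subsection{The convergence criterion for OMP$_f$(co)}

\begin{theorem}\label{crit}
Let $1<q\le2\le p<\infty$, and let $f$ be a schedule.

\noindent{\rm(i)} If $\sum_{k\ge1}(1+f_k)^{-q/(2q-2)}=\infty$, which is always the
case for $q=2$, then $e_k\to0$ and $\|x_k-\bar x\|\to0$ for every admissible $E$.

\noindent{\rm(ii)} If the series converges, then for every $s\ge1$ and all
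$\alpha,\beta>0$ with $\alpha/\beta\ge\kappa_0(p,q)$ there is $E\in\cE_s$ for which
the OMP$_f$(co) meets no ties and
$$
\inf_ke_k>0,\qquad\inf_k\|x_k-\bar x\|>0 .
$$
If $p=2$, this function is strongly convex on $H$.
\end{theorem}

\begin{proof}
For each $s$, the series diverges exactly when $T_k\to\infty$. For $q=2$ it
diverges because $f_k<k$. Part (i) now follows from Lemmas \ref{up} and
\ref{basic}. In part (ii) we have $q<2\le p$ and $T_\infty<\infty$. Hence
\eqref{a} holds with $K=\infty$ for all sufficiently small $a>0$, and Lemma
\ref{low} provides the function.
\end{proof}

\end{document}
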